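\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hs}{\widehat{\sigma^2}_{\tau,n}}
\newcommand{\hw}{\widehat{w^2}_{\tau,n}}
\newcommand{\bd}{\bar d}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{A short proof of asymptotic normality for spot volatility estimation
under infinite variation jumps and dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of spot volatility have to withstand both price jumps and market
microstructure noise. Liu and Liu (2022) built one from the empirical
characteristic function of pre-averaged returns, and gave a central limit
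theorem that allows jumps of infinite variation and serially dependent noise.
We give an elementary proof of this theorem, under weaker conditions. All
coefficients are frozen at a single time, and a few noise terms are dropped from
each block. The blocks become conditionally independent, and the jumps factor
out of the empirical characteristic function. What remains is a weighted sum of
independent chi-square variables, to which Lyapunov's theorem applies. The same
expansion gives consistency and the limit law of the de-biased estimators.
\end{abstract}

\section{Introduction}

High-frequency prices make it possible to measure the volatility of an asset at
a single instant. In the usual model the log-price is
\begin{equation}\label{model}
X_t=X_0+\int_0^t b_r\,dr+\int_0^t\sigma_r\,dB_r+J_t,\qquad t\in[0,T],
\end{equation}
with a Brownian motion $B$ and a jump process $J$. One observes
\begin{equation}\label{obs}
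Y_{t_i}=X_{t_i}+\epsilon_{t_i},\qquad t_i=i\Delta_n,\quad \Delta_n=T/n,\quad i=0,\dots,n,
\end{equation}
where $\epsilon$ is market microstructure noise. The target is the spot
volatility $\sigma_\tau^2$ at a given time $\tau$.

Jumps of infinite variation are hard to remove by truncation. \cite{JT2014}
handled them through the empirical characteristic function of the returns, and
\cite{JT2016} allowed several activity indices. Both papers concern integrated
volatility. A kernel version for spot volatility is due to \cite{LLL2018}, and
\cite{LLYZ2025} showed that it attains the optimal rate at a fixed frequency.
These results assume that there is no noise.

Noise can be attenuated by the pre-averaging of \cite{JLMPV2009}, which
\cite{B2014} and \cite{JT2018} combined with characteristic functions. The work
closest to ours is \cite{LL2022}, henceforth LL. Its main result, Theorem~2
there, is a central limit theorem for a spot volatility estimator of this type
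under serially dependent noise, at nearly the rate $n^{-1/8}$. The proof in LL
freezes the coefficients anew in each block, computes the conditional covariances
of cosines at several frequencies, and applies a martingale central limit
theorem. It takes eight lemmas and imports estimates from three earlier papers.
We know of no other proof.

This paper proves the theorem from three observations. First, the bandwidth is
small enough for all coefficients to be frozen once, at the left end of the
estimation window. The inequality $|\cos x-\cos y|\le|x-y|$ is all that is needed
to pay for this, and it also pays for cutting the noise into independent pieces.
Second, the frozen jumps multiply the empirical characteristic function by a
common factor, up to a small centered error. Third, the remaining statistic is a
function of i.i.d.\ standard normal variables, and Taylor's formula gives its
leading term. No martingale limit theorem, stable convergence or covariance
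calculation across frequencies is needed, and no result from the papers above is
used.

Several ingredients have precedents. Coupling a spot estimator with i.i.d.\
variables by freezing volatility over its window is the method of
\cite{BLL2021}; see also \cite{JLL2021} and, for growing windows in pure-jump
models, \cite{YCL2026}. Deleting short stretches of a finitely dependent sequence
is the classical device used by \cite{HR1948}. Lemma~\ref{lem:jump} is the
characteristic exponent calculation of \cite{JT2014}, redone to the low accuracy
that we need. The induction for the iterated bias correction follows the plan of
\cite{JT2016} and LL.

Sections~\ref{sec:setup} and~\ref{sec:est} give the model and the estimator.
Section~\ref{sec:res} states the theorems, of which Theorem~\ref{thm:clt} is the
main one, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Model setup}\label{sec:setup}

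\subsection{Latent log-price process}

On a filtered probability space $(\Omega,\F,(\F_t),\mathrm P)$, the jump part of
\eqref{model} is
\[
J_t=\sum_{k=1}^{k_0}\sum_{\pm}\int_0^t\gamma^{k,\pm}_{r-}\,dL^{k,\pm}_r
+\int_0^t\!\int_{\mathbb R}\delta(r,x)\,\mu'(dr,dx).
\]
Here $B$ and the $L^{k,\pm}$ are the independent components of an
$(\F_t)$-L\'evy process. Each $L^{k,\pm}$ has positive jumps and characteristics
$(0,0,F^{k,\pm})$ for the truncation $x1_{\{|x|\le1\}}$. As in the Appendix of
LL, the sign of the negative jumps is carried by $\gamma^{k,-}$. The Poisson
measure $\mu'$ has compensator $dt\,\nu'(dx)$, the function $\delta$ is
predictable, and $b,\sigma,\gamma^{k,\pm}$ are adapted and c\`adl\`ag.

\begin{asu}\label{a1}
For each $t$, $\sigma_t^2>0$ almost surely. There are stopping times
$T_q\uparrow\infty$, constants $c_q$ and a $\nu'$-integrable function
$\Gamma\ge0$ such that, for $t\le T_q$,
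\[
|b_t|+|\sigma_t|+|\gamma^{k,\pm}_t|\le c_q,\qquad
|\delta(t,x)|\le c_q(\Gamma(x)\wedge1).
\]
Moreover, $\E[(Z_{t\wedge T_q}-Z_{t'\wedge T_q})^2]\le c_q|t-t'|$ for
$Z=\sigma,\gamma^{k,\pm}$ and all $t,t'\in[0,T]$.
\end{asu}

\begin{asu}\label{a2}
There are indices $2>\beta_1\ge\dots\ge\beta_{k_0}\ge1$ such that
\[
\int_0^1\big|F^{k,\pm}((x,\infty))-x^{-\beta_k}\big|\,dx<\infty.
\]
\end{asu}

These follow from Assumptions 1 and 2 of LL, because for $r\in[0,1)$ we have
$|\delta|\wedge1\le|\delta|^r\wedge1$ and $x^{r-1}\ge1$ on $(0,1]$. We do not
need $\sigma$ to be a semimartingale.

\subsection{Market microstructure noise}

\begin{asu}\label{a3}
We have $\epsilon_{t_i}=w_{t_i}\chi_i$, where $w$ is adapted and
$\E[(w_t-w_{t'})^2]\le C|t-t'|$. The sequence $(\chi_i)$, whose law may depend on
$n$, is centered, Gaussian and independent of $\F_T$. Its covariances
$\E[\chi_i\chi_{i'}]=\rho(i-i')$ satisfy
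\[
\rho(0)=1,\qquad \rho(i)=0\ \text{ for }|i|>d_n,\qquad
\sup_n\sum_{i=0}^{d_n}\rho(i)<\infty.
\]
\end{asu}

This is Assumption 3 of LL. We have spelled out that $w$ is adapted and that the
$\chi_i$ are jointly normal, both of which are used in their Lemma~2.

\section{Spot volatility estimator}\label{sec:est}

We write $\Delta,p,d,h$ for sequences that depend on $n$. All limits are as
$n\to\infty$.

\subsection{Pre-averaging}

\begin{asu}\label{a4}
The weight $g\ge0$ is continuous, vanishes outside $(0,1)$ and is not
identically zero. It is piecewise $C^1$, and $g'$ is piecewise Lipschitz.
\end{asu}

Divide the data into blocks of $p$ returns, each of duration $\ell=p\Delta$. Put
$g_i=g(i/p)$, $\dot g_i=g_{i+1}-g_i$, and
\[
\phi_\theta=\frac1p\sum_{i=1}^{p-1}g_i^\theta,\qquad
\psi=p\sum_{|i-i'|\le d}\dot g_i\dot g_{i'}\rho(i-i'),\qquad
v=\frac1{\phi_2p^2\Delta}.
\]
The normalized pre-average of a process $Z$ over block $j$ is
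\begin{equation}\label{pre}
\widetilde Z_j
=\frac1{\sqrt{\phi_2\ell}}\sum_{i=1}^{p-1}g_i\big(Z_{t_{(j-1)p+i}}-Z_{t_{(j-1)p+i-1}}\big)
=\frac{-1}{\sqrt{\phi_2\ell}}\sum_{i=0}^{p-1}\dot g_iZ_{t_{(j-1)p+i}} .
\end{equation}
We define $\widetilde\chi_j$ likewise. Then $\widetilde B_j\sim\mathcal N(0,1)$
and $\widetilde\chi_j\sim\mathcal N(0,v\psi)$. As in LL (Section~3.1 and the
proof of Lemma~7), $p$ is at least of order $\sqrt n$ throughout, that is,
$v=O(1)$.

\subsection{Spot volatility estimator}

\begin{asu}\label{a5}
The kernel $K\ge0$ is $C^1$ on a compact interval $[a_-,a_+]$, vanishes outside
it, and has integral one.
\end{asu}

Fix $\tau\in[0,T]$ and let $K_h(x)=K(x/h)/h$. We keep the convention of
Remark~2 in LL that the window $[\tau+a_-h,\tau+a_+h]$ lies in $[0,T]$. For $u>0$
the estimator is
\begin{equation}\label{est}
\hs(u)=-\frac2{u^2}\log\Big(\big(S(u)\vee\tfrac1n\big)\wedge\tfrac{n-1}n\Big)-v\,\hw,
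\end{equation}
where
\begin{gather*}
S(u)=\sum_{j=1}^{\lfloor n/p\rfloor}\pi_j\cos(u\widetilde Y_j),\qquad
\pi_j=\ell K_h(j\ell-\tau),\\
\hw=p\sum_{|i-i'|\le d}\dot g_i\dot g_{i'}\big(Q(d+1)-Q(|i-i'|)\big),\\
Q(l)=\frac\Delta2\sum_{i=1}^{n-d-1}K_h(t_i-\tau)\,(Y_{t_{i+l-1}}-Y_{t_{i-1}})^2 .
\end{gather*}

\begin{rmk}\rm
We have corrected two misprints in formulas (19)--(20) of LL, where the factor
$p$ is missing and the terms with $i\ne i'$ have the opposite sign. Both
corrections are needed for $\hw$ to estimate $\psi w_\tau^2$, as their Lemma~1
asserts.
\end{rmk}

\section{Asymptotic properties}\label{sec:res}

Let $m=h/\ell$, which is proportional to the number of blocks in the window, and
let $\Sigma_n=\sigma_\tau^2+v\psi w_\tau^2$.

\begin{thm}\label{thm:cons}
Let Assumptions \ref{a1}--\ref{a5} hold, and let
\begin{equation}\label{c0}
h\to0,\qquad m\to\infty,\qquad d^2h\to0,\qquad d^3\Delta/h\to0 .
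\end{equation}
Then $\hs(u)\to^p\sigma_\tau^2$ for every fixed $u>0$.
\end{thm}

To describe the bias caused by the jumps, write
$\langle x\rangle^\beta=\operatorname{sign}(x)|x|^\beta$ and
\[
\Lambda_t(u)=\sum_{k,\pm}\phi_{\beta_k}\Big(\frac u{\sqrt{\phi_2}}\Big)^{\beta_k}
\ell^{1-\beta_k/2}\Big(C_k|\gamma_t^{k,\pm}|^{\beta_k}
+\ii D_k\langle\gamma_t^{k,\pm}\rangle^{\beta_k}\Big),
\]
where $C_k=\int_0^\infty x^{-\beta_k}\sin x\,dx$ and
$D_k=\int_0^\infty x^{-\beta_k}(1-\cos x)\,dx$. If $\beta_k=1$ the last integral
diverges, and $D_k$ may be given any finite value. The bias term of LL is
\begin{equation}\label{bias}
b_{\tau,n}(u)=-\frac2{u^2}\log\operatorname{Re}e^{-\Lambda_\tau(u)}
=\frac2{u^2}\Big(\operatorname{Re}\Lambda_\tau(u)-\log\cos\operatorname{Im}\Lambda_\tau(u)\Big).
\end{equation}
For bounded $u$ it is well defined with probability tending to one.

\begin{thm}\label{thm:clt}
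Let Assumptions \ref{a1}--\ref{a5} hold, and let
\begin{equation}\label{cc}
0<u_n\to0,\qquad h\to0,\qquad d^2h/\sqrt\ell\to0,\qquad d^3/p\to0 .
\end{equation}
\begin{enumerate}
\item If $\beta_1\le3/2$ and
\begin{equation}\label{c1}
\sup_n\frac h{u_n^4\sqrt\ell}<\infty,\qquad \frac{\sqrt\ell}{u_n^2\sqrt h}\to0,
\end{equation}
then
\begin{equation}\label{clt1}
\sqrt m\;\frac{\hs(u_n)-\sigma_\tau^2}{\sqrt2\,\Sigma_n}
\to^d\mathcal N\Big(0,\int K^2\Big).
\end{equation}
\item If $\beta_1<2$ and
\begin{equation}\label{c2}
\sup_n\frac h{u_n^6\sqrt\ell}<\infty,\qquad
\frac h{\ell^{1/2+\varepsilon}}\to\infty\quad\text{for every }\varepsilon>0,
\end{equation}
then
\begin{equation}\label{clt2}
\sqrt m\;\frac{\hs(u_n)-\sigma_\tau^2-b_{\tau,n}(u_n)}{\sqrt2\,\Sigma_n}
\to^d\mathcal N\Big(0,\int K^2\Big).
\end{equation}
\end{enumerate}
\end{thm}

These statements contain Theorems 1 and 2 of LL. Their upper bounds on
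$p^2\Delta$ are not needed, and their conditions on $d$ are relaxed. In
Theorem~\ref{thm:clt}, for instance, $d^3/p\to0$ replaces $d^5/p\to0$.

For symmetric jumps, LL remove the bias by comparing frequencies. Fix
$\lambda>1$ and $\xi>0$. Their correction is Aitken's transformation
\[
\A F(u)=F(u)-\frac{(F(\lambda u)-F(u))^2}{F(\lambda^2u)-2F(\lambda u)+F(u)},
\]
in which a fraction with zero denominator is read as zero. The iterated
estimators are
\[
\hs^{(0)}=\hs,\qquad \hs^{(i)}(u)=\A\hs^{(i-1)}(u)+\xi u^2/\sqrt m .
\]

\begin{asu}\label{a6}
For every $k$, $\gamma^{k,-}=-\gamma^{k,+}$. The numbers $2-\beta_k$ are integer
multiples of some $\alpha>0$.
\end{asu}

\begin{thm}\label{thm:deb}
Under Assumptions \ref{a1}--\ref{a6}, \eqref{cc} and \eqref{c2}, the convergence
\eqref{clt1} holds with $\hs(u_n)$ replaced by
\begin{enumerate}
\item $\A\hs(u_n)$, if $k_0=1$;
\item $\hs^{(N)}(u_n)$, for any $k_0$ and any fixed $N$ with $(N+1)\alpha\ge1/2$.
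\end{enumerate}
\end{thm}

\begin{rmk}\rm
Theorem 3 of LL does not repeat the conditions on $d$, but its proof uses them.
It takes $N=k_0$. Part~2 covers this choice when the indices fill the grid
$\{2-i\alpha:1\le i\le1/\alpha\}$, which can be arranged by adding components
with zero coefficients, as in their Remark~3. Without that convention $k_0$
iterations can be too few; see Remark~\ref{rmk:ex}.
\end{rmk}

\section{Conclusion and future work}\label{sec:con}

All three theorems follow from one expansion of the estimator in i.i.d.\ normal
variables, Lemma~\ref{lem:exp} below. The argument relies on two features of the
setting of LL. One is that $h=o(\sqrt\ell)$. At $h\asymp\sqrt\ell$, which is
needed for the exact rate $n^{-1/8}$, the movement of $\sigma$ within the window
is no longer negligible. The other is the normality of the noise. For other
noise laws the frozen blocks would need an additional normal approximation. We
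have not pursued either extension.

\appendix
\section*{Appendix}
\setcounter{section}{1}

We first construct the frozen blocks, then prove the lemmas, and finally deduce
the theorems. Assumptions \ref{a1}--\ref{a5} and \eqref{c0} are in force, and $C$
is a constant that may change from line to line.

\subsection{Preliminary definition}

Let $\bd=d+1$. We have $|\dot g_i|\le C/p$ and $\phi_2\to\int g^2>0$. Since
$v=O(1)$,
\begin{equation}\label{pl}
1/p\le C\ell,\qquad\text{and so}\qquad \bd^2/p\le C\bd^2h\to0 .
\end{equation}
Riemann sum approximation gives
\begin{equation}\label{ker}
\max_j\pi_j\le C/m,\qquad \sum_j\pi_j=1+O(1/m),\qquad m\sum_j\pi_j^2\to\int K^2 .
\end{equation}
From now on $j$ runs over the blocks with $\pi_j\ne0$.

Put $s=(\tau+a_-h-\ell)\vee0$ and $\E_s=\E[\,\cdot\mid\F_s]$. The estimator
depends on $X$ only through its increments in
$I=[s,(\tau+a_+h+\ell)\wedge T]$, an interval of length $O(h)$. With probability
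$1-O(h)$, no $L^{k,\pm}$ has a jump larger than one in $I$. We may therefore
replace $L^{k,\pm}$ by the compensated sum $M^{k,\pm}$ of its jumps of size at
most one, which is a square-integrable L\'evy martingale. Since $|s-\tau|\le Ch$,
\begin{equation}\label{st}
Z_s=Z_\tau+O_p(\sqrt h)\qquad\text{for }Z=\sigma,\gamma^{k,\pm},w .
\end{equation}
In the proofs of Lemmas \ref{lem:freeze} and \ref{lem:noise} we also take the
bounds of Assumption~\ref{a1} to hold on all of $[0,T]$. This is permitted
because stopping $b,\sigma,\gamma^{k,\pm}$ at $T_q$ and setting $\delta=0$
afterwards changes nothing on $\{T_q>T\}$, an event whose probability tends to
one with $q$.

Let $\zeta_j$ be $\widetilde\chi_j$ with its first $d$ terms deleted:
\[
\zeta_j=\frac{-1}{\sqrt{\phi_2\ell}}\sum_{i=d}^{p-1}\dot g_i\chi_{(j-1)p+i}.
\]
Different $\zeta_j$ use indices more than $d$ apart, so they are i.i.d.\ centered
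normal variables. Define
\[
V=\sigma_s^2+w_s^2\operatorname{Var}(\zeta_j),\qquad
G_j=\frac{\sigma_s\widetilde B_j+w_s\zeta_j}{\sqrt V},\qquad
R_j=\sum_{k,\pm}\gamma_s^{k,\pm}\widetilde M_j^{k,\pm}.
\]
Every block starts at or after $s$. Hence, \emph{given $\F_s$, the $G_j$ are
i.i.d.\ standard normal, the $R_j$ are i.i.d., and the two families are
independent.} In particular the $G_j$ are independent of $\F_s$. By \eqref{ker}
and Lyapunov's theorem,
\begin{equation}\label{lyap}
\begin{aligned}
U_n&:=\sqrt m\sum_j\pi_j(G_j^2-1)\to^d\mathcal N\Big(0,2\int K^2\Big),\\
U_n'&:=\sqrt m\sum_j\pi_j(G_j^4-6G_j^2+3)\to^d\mathcal N\Big(0,24\int K^2\Big).
\end{aligned}
\end{equation}
Also, if variables $Z_j$ are i.i.d.\ and centered given $\F_s$, then Chebyshev's
inequality shows that
\begin{equation}\label{cheb}
\E_s[Z_j^2]=O_p(a_n)\quad\Longrightarrow\quad\sum_j\pi_jZ_j=O_p\big(\sqrt{a_n/m}\big).
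\end{equation}

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:freeze}
We have $\psi=O(1)$, $V=\Sigma_n+O_p(\bd\sqrt h)$, and
\[
\sum_j\pi_j\big|\widetilde Y_j-\sqrt VG_j-R_j\big|=O_p(\bd\sqrt h).
\]
\end{lem}
\textbf{Proof:}
As $g'$ has bounded variation, $\sum_i|\dot g_{i+l}-\dot g_i|\le C|l|/p$.
Therefore, by Assumption~\ref{a3} and \eqref{pl},
\[
0\le\psi=p\sum_i\dot g_i^2\sum_{|l|\le d}\rho(l)+O(\bd^2/p)\le C .
\]
The triangle inequality in $L^2$ and \eqref{pl} give
\begin{equation}\label{trim}
\|\widetilde\chi_j-\zeta_j\|_2\le\frac{Cd}{p\sqrt\ell}\le C\bd\sqrt h .
\end{equation}
So $\operatorname{Var}(\zeta_j)=v\psi+O(\bd\sqrt h)$, and the claim on $V$
follows from \eqref{st}.

By \eqref{pre}, $\widetilde X_j$ is the integral against $dX$ of a deterministic
function bounded by $C/\sqrt\ell$, over an interval of length $\ell$. The
difference $\widetilde Y_j-\sqrt VG_j-R_j$ has four parts.
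\begin{enumerate}
\item The drift and the $\mu'$-integral have $L^1$ norm at most
$C\sqrt\ell\le C\sqrt h$.
\item The integrals against $(\sigma_t-\sigma_s)\,dB_t$ and
$(\gamma^{k,\pm}_{t-}-\gamma^{k,\pm}_s)\,dM^{k,\pm}_t$ have second moments at
most $Ch$, by the It\^o isometry.
\item The pre-average of $(w_{t_i}-w_s)\chi_i$ has second moment at most
$C\bd h$. Indeed, its square has at most $2p\bd$ terms with nonzero mean, each
mean is bounded by $Ch/(p^2\ell)$, and $1/(p\ell)\le C$.
\item The last part is $w_s(\widetilde\chi_j-\zeta_j)$, where $w_s=O_p(1)$ and
\eqref{trim} applies.
\end{enumerate}
Sum with the weights $\pi_j$ and use Markov's inequality.\eop

\begin{lem}\label{lem:noise}
The variable $A_n:=V-\sigma_\tau^2-v\,\hw$ is
$O_p\big(\bd\sqrt h+\sqrt{\bd^3\Delta/h}\big)$.
\end{lem}
\textbf{Proof:}
Let $0\le l\le\bd$. Write each return entering $Q(l)$ as $w_s\theta_i+\theta_i'$,
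with $\theta_i=\chi_{i+l-1}-\chi_{i-1}$. Then $\theta_i'$ consists of an
increment of $X$ within $I$ and two terms of the form $\pm(w_t-w_s)\chi$, so
$\|\theta'_i\|_2\le C\sqrt h$. The squared return differs from $w_s^2\theta_i^2$
by at most $(1+w_s^2)(|\theta_i\theta_i'|+|\theta_i'|^2)$, and the second factor
has mean at most $C\sqrt h$.

The $\theta_i^2$ have mean $2(1-\rho(l))$ and bounded variance, and they are
independent at distances above $2\bd$. The weights $\Delta K_h(t_i-\tau)$ are at
most $C\Delta/h$ and sum to $1+O(\bd\Delta/h)$. The weighted sum of the
$\theta_i^2$ thus has variance at most $C\bd\Delta/h$. Altogether, uniformly in $l$,
\[
Q(l)=w_s^2(1-\rho(l))+(1+w_s^2)E_l,\qquad
\E|E_l|\le C\Big(\sqrt h+\sqrt{\bd\Delta/h}\Big).
\]
Since $\rho(\bd)=0$ and $p\sum_i|\dot g_i\dot g_{i+l}|\le C$,
\[
\big|\hw-\psi w_s^2\big|\le C(1+w_s^2)\sum_{l=0}^d\big(|E_l|+|E_{\bd}|\big)
=O_p\Big(\bd\sqrt h+\sqrt{\bd^3\Delta/h}\Big).
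\]
Now write $A_n=(V-\Sigma_n)+v(\psi w_\tau^2-\hw)$ and use
Lemma~\ref{lem:freeze} and \eqref{st}.\eop

In the next two lemmas $u$ is any bounded positive sequence, and
\[
r_n=\bd\sqrt h+\sqrt\ell\log(1/\ell),\qquad
\kappa=\ell^{1/4}\vee\ell^{1-\beta_1/2},\qquad
\varphi=\E_s[\cos(uR_j)] .
\]
The definition \eqref{bias} shows directly that
\begin{equation}\label{bord}
0\le b_{\tau,n}(u)=O_p\Big(\sum_k(\sqrt\ell/u)^{2-\beta_k}\Big),\qquad
u^2b_{\tau,n}(u)=o_p(1).
\end{equation}

\begin{lem}\label{lem:jump}
We have $1-\varphi=O_p(\kappa)$ and $\varphi=e^{-u^2b_{\tau,n}(u)/2}+O_p(ur_n)$.
\end{lem}
\textbf{Proof:}
Consider one component $M=M^{k,\pm}$, with $F=F^{k,\pm}$ and $\beta=\beta_k$. By
the L\'evy--Khintchine formula, Fubini's theorem and Assumption~\ref{a2},
$\E e^{\ii zM_t}=e^{-t\Psi(z)}$ with
\begin{align*}
\Psi(z)=\int_{(0,1]}(1-e^{\ii zx}+\ii zx)F(dx)
&=\ii z\int_0^1(1-e^{\ii zy})F((y,1])\,dy\\
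&=\ii z\int_0^1(1-e^{\ii zy})y^{-\beta}\,dy+O(|z|).
\end{align*}
If $\beta>1$, extend the last integral to $(0,\infty)$, which changes it by
$O(1)$, and rescale $y$. If $\beta=1$, its modulus is at most
$\int_0^1(|z|\wedge2/y)\,dy\le C\log(2+|z|)$. In both cases
\[
\Psi(z)=C_k|z|^\beta+\ii D_k\langle z\rangle^\beta+O\big(|z|\log(2+|z|)\big).
\]
Take $z=ug_i\gamma_s^{k,\pm}/\sqrt{\phi_2\ell}$, multiply by $\Delta$, and sum
over $i,k,\pm$. By independence of the increments,
\[
\E_s[e^{\ii uR_j}]=\exp\Big(-\Lambda_s(u)+O_p\big(u\sqrt\ell\log(1/\ell)\big)\Big).
\]
The exponent is $O_p(\kappa)$, which gives the first claim. Since $\beta_k\ge1$,
\eqref{st} yields $\Lambda_s(u)=\Lambda_\tau(u)+O_p(u\sqrt h)$. Taking real parts
gives the second claim.\eop

\begin{lem}\label{lem:exp}
If $\omega_n:=r_n/u+u^{-2}\big(1/m+\sqrt{\kappa/m}\big)\to0$, then
\begin{equation}\label{exp}
\hs(u)=\sigma_\tau^2+b_{\tau,n}(u)+A_n
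+\frac1{\sqrt m}\Big(VU_n-\frac{u^2V^2}{12}U_n'+O_p(u^4)\Big)+O_p(\omega_n).
\end{equation}
\end{lem}
\textbf{Proof:}
Put $z=u\sqrt V=O_p(u)$. Since cosine is Lipschitz, Lemma~\ref{lem:freeze} gives
\[
S(u)=\sum_j\pi_j\cos(zG_j+uR_j)+O_p(ur_n).
\]
Next we factor out the jumps. Given $\F_s$, the variables
\[
\cos(zG_j+uR_j)-\varphi\cos(zG_j)
=\operatorname{Re}\big[e^{\ii zG_j}(e^{\ii uR_j}-\varphi)\big]
\]
are i.i.d. They are centered, because $G_j$ is symmetric and independent of
$R_j$. Their second moment is at most
$\E_s|e^{\ii uR_j}-\varphi|^2=1-\varphi^2=O_p(\kappa)$. By \eqref{cheb},
\[
S(u)=\varphi\sum_j\pi_j\cos(zG_j)+O_p\big(ur_n+\sqrt{\kappa/m}\big).
\]
Inserting Lemma~\ref{lem:jump} and $\sum_j\pi_j=1+O(1/m)$, we obtain
\begin{equation}\label{S}
S(u)=e^{-u^2(V+b_{\tau,n}(u))/2}\big(1+H+O_p(u^2\omega_n)\big),\qquad
H=\sum_j\pi_j\big(e^{z^2/2}\cos(zG_j)-1\big).
\end{equation}
For $z$ in a bounded set, Taylor's formula in $z$ reads
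\[
e^{z^2/2}\cos(zx)-1=-\frac{z^2}2(x^2-1)+\frac{z^4}{24}(x^4-6x^2+3)+O\big(z^6(1+x^6)\big).
\]
For standard normal $x$, the left side and both polynomials have mean zero, so
the remainder has mean zero too. Applying \eqref{cheb} to the remainder,
\[
H=\frac1{\sqrt m}\Big(-\frac{z^2}2U_n+\frac{z^4}{24}U_n'+O_p(u^6)\Big).
\]
In particular $H^2=O_p(1/m)=O_p(u^2\omega_n)$. Taking logarithms in \eqref{S}
therefore gives
\[
-\frac2{u^2}\log S(u)=V+b_{\tau,n}(u)-\frac{2H}{u^2}+O_p(\omega_n).
\]
The right side is $O_p(u^{-2})$ and is at least $\sigma_\tau^2+o_p(1)$. Moreover
$nu^2\ge mu^2\to\infty$. Hence $1/n\le S(u)\le1-1/n$ with probability tending to
one, and then the truncation in \eqref{est} has no effect. Subtracting $v\,\hw$
gives \eqref{exp}.\eop

The last lemma is needed only for Theorem~\ref{thm:deb}.

\begin{lem}\label{lem:ait}
Let $z_n\to0$ and $e_n$ be positive numbers. Suppose that, for each
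$y\in\{1,\lambda,\lambda^2,\dots\}$,
\begin{equation}\label{form}
F_n(y)=f(z_ny^{-\alpha})+e_n\big(W_ny^2+o_p(1)\big).
\end{equation}
Here $W_n$ and $1/W_n$ are $O_p(1)$, and $f$ is a random rational function, free
of $n$, with a zero of nonrandom order $q\ge1$ at the origin ($q=\infty$ if $f=0$).
\begin{enumerate}
\item[(a)] If $z_n^q=o(e_n)$, then $\A F_n(y)=o_p(e_n)$.
\item[(b)] If $e_n=o(z_n^q)$, then $\A F_n$ has the form \eqref{form} with
$(f,W_n)$ replaced by $(f^*,cW_n)$. Here $c>0$ is a constant, and $f^*$ is
determined by $f$, has order at least $q+1$, and is zero if $f$ is a monomial.
\end{enumerate}
\end{lem}
\textbf{Proof:}
We have $\A F(y)=\Theta(F(y),F(\lambda y),F(\lambda^2y))$, where
\[
\Theta(x_0,x_1,x_2)=\frac{x_0x_2-x_1^2}{x_0-2x_1+x_2}
\]
whenever the denominator is nonzero. This function is homogeneous of degree one.
For $t\ne1$, it is smooth near $P_t=(1,t,t^2)$, and
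\begin{equation}\label{grad}
\Theta(P_t)=0,\qquad \nabla\Theta(P_t)\cdot P_{t'}=\frac{(t'-t)^2}{(1-t)^2}.
\end{equation}
In case (a), the triple of values of $F_n$ divided by $e_nW_ny^2$ tends in
probability to $P_{\lambda^2}$, which proves the claim.

In case (b), let $t=\lambda^{-q\alpha}$ and
$f^*(z)=\Theta(f(z),f(\lambda^{-\alpha}z),f(\lambda^{-2\alpha}z))$. This function
is rational, and $f^*(z)/f(z)\to\Theta(P_t)=0$ as $z\to0$. For a monomial the
ratio vanishes identically. After division by $f(z_ny^{-\alpha})$, the triples of
values of $F_n$ and of $f$ both tend in probability to $P_t$. Before division,
their difference is $e_n(W_ny^2P_{\lambda^2}+o_p(1))$. The mean value theorem and
\eqref{grad} give the claim with $c=(\lambda^2-t)^2/(1-t)^2$.\eop

\subsection{Proof of main theorems}

\textbf{Proof of Theorem \ref{thm:cons}:}
For fixed $u$ we have $\omega_n\to0$. By \eqref{bord}, Lemma~\ref{lem:noise} and
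\eqref{lyap}, every term after $\sigma_\tau^2$ in \eqref{exp} is $o_p(1)$.\eop

\noindent\textbf{Proof of Theorem \ref{thm:clt}:}
Write $u=u_n$ and $\eta=h/\sqrt\ell$. In both cases $m\to\infty$,
$\bd^2\eta\to0$ and $\bd^3/p\to0$, so \eqref{c0} holds. By
Lemma~\ref{lem:noise},
\[
\sqrt m\,A_n=O_p\Big(\bd\eta+\sqrt{\bd^3/p}\Big)=o_p(1).
\]
The other error in \eqref{exp} is
\[
\sqrt m\,\omega_n=\frac{\sqrt\eta}u\Big(\bd\sqrt\eta+\ell^{1/4}\log(1/\ell)\Big)
+\frac1{u^2\sqrt m}+\frac{\sqrt\kappa}{u^2},
\]
where the bracket tends to zero.

In case 1, $\eta=O(u^4)$ and $u^2\sqrt m\to\infty$. Also
$\kappa=\ell^{1/4}=\sqrt{\eta/m}=o(u^4)$. Hence $\sqrt m\,\omega_n\to0$.

In case 2, $\ell^\varepsilon\le\eta\le Cu^6$ eventually, for every
$\varepsilon>0$. Thus $1/m=\sqrt\ell/\eta$ and $\kappa$ are eventually smaller
than any given power of $u$. Hence $\sqrt m\,\omega_n=o(u^2)$.

In either case, Lemma~\ref{lem:exp} gives
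\[
\sqrt m\,\big(\hs(u)-\sigma_\tau^2-b_{\tau,n}(u)\big)=VU_n+o_p(1).
\]
Since $\Sigma_n\ge\sigma_\tau^2>0$, Lemma~\ref{lem:freeze} shows that
$V/\Sigma_n\to^p1$. So \eqref{lyap} proves \eqref{clt2} in both cases.

Finally let $x=\sqrt\ell/u$, so that $mx=\eta/u\to0$. If $\beta_1\le3/2$, then
\eqref{bord} gives $\sqrt m\,b_{\tau,n}(u)=O_p(\sqrt{mx})=o_p(1)$, and
\eqref{clt1} follows.\eop

\noindent\textbf{Proof of Theorem \ref{thm:deb}:}
Keep the notation of case 2 above, and put $e_n=u^2/\sqrt m$ and $z_n=x^\alpha$.
The bounds $\ell^\varepsilon\le\eta\le Cu^6$ show that
\begin{equation}\label{dich}
\frac{x^\theta}{e_n}=x^{\theta-1/2}\sqrt{\frac\eta{u^5}}\to
\begin{cases}\infty,&\theta<1/2,\\ 0,&\theta\ge1/2.\end{cases}
\end{equation}
So every order $q$ falls under one of the two cases of Lemma~\ref{lem:ait}. By
Assumption~\ref{a6},
\[
b_{\tau,n}(yu)=4\sum_kC_k\phi_{\beta_k}\phi_2^{-\beta_k/2}
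|\gamma_\tau^{k,+}|^{\beta_k}(x/y)^{2-\beta_k}.
\]
For $\theta\ge1$ we have $\phi_\theta=\int g^\theta+O(1/p)$, and
$1/p\le Cx^2=o(e_n)$. Hence $b_{\tau,n}(yu)=f(z_ny^{-\alpha})+o_p(e_n)$ for a
random polynomial $f$ that is free of $n$ and vanishes at zero. As
$\omega_n=o(e_n)$, Lemma~\ref{lem:exp} at frequency $yu$ shows that
\[
F_n(y):=\hs(yu)-\sigma_\tau^2-A_n-VU_n/\sqrt m
\]
has the form \eqref{form} with $W_n=-V^2U_n'/12$. The subtracted terms do not
depend on $y$, and $\A$ commutes with adding a constant. Since
$\sqrt m\,e_n\to0$, it suffices to show that the bias correction turns $F_n$ into
a function whose value at $y=1$ is $O_p(e_n)$.

Clearly $W_n=O_p(1)$. As $U_n'$ is independent of $V$, for each real $a$ we have
\[
\mathrm P(|W_n-a|\le\varepsilon)\le\mathrm P(V\le\varepsilon^{1/4})
+\sup_t\mathrm P(|U_n'-t|\le12\sqrt\varepsilon).
\]
Now $1/V=O_p(1)$, and the limit law of $U_n'$ is continuous. Letting $n\to\infty$
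and then $\varepsilon\to0$ gives $1/(W_n-a)=O_p(1)$.

Partition $\Omega$ into the countably many events, free of $n$, on which $f$ and
its first $N$ transforms $f^*,f^{**},\dots$ have given orders (with $0^*=0$). It
is enough to argue on each such event.

For part 1, take $\alpha=2-\beta_1$. Then $f$ is a monomial or zero, and
Lemma~\ref{lem:ait} gives $\A F_n(1)=O_p(e_n)$.

For part 2, one iteration maps $F(y)$ to $\A F(y)+\xi e_ny^2$. It replaces the
pair $(f,W)$ in \eqref{form} by $(0,\xi)$ in case (a), and by $(f^*,cW+\xi)$ in
case (b). The second entry is always either $\xi$ or a nonconstant affine
function of $W_n$, so the lemma applies again. After $N$ iterations the rational
function has order at least $N+1$. By \eqref{dich} its value at $z_n$ is
$o_p(e_n)$, and the iterate is $O_p(e_n)$.\eop

\begin{rmk}\label{rmk:ex}\rm
Let $k_0=2$, $\beta_1=2-\alpha$ and $\beta_2=2-2\alpha$ with $\alpha<1/6$, and
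let the $\gamma^{k,+}$ be nonzero constants. Then $f(z)=a_1z+a_2z^2$ with
$a_1,a_2>0$. With $t=\lambda^{-\alpha}$,
\[
f^*(z)=\frac{t^2a_1a_2z^2}{a_1+(1+t)^2a_2z},
\]
whose coefficients of $z^2$ and $z^3$ are both nonzero. By \eqref{grad}, the
coefficient of $z^3$ in $f^{**}$ is that in $f^*$ times
$(t^3-t^2)^2/(1-t^2)^2\ne0$. Both iterations fall under case (b), so
$\hs^{(2)}(u_n)$ retains a bias of exact order $x^{3\alpha}$. Since
$\sqrt m\,x^{3\alpha}=x^{3\alpha-1/2}\sqrt{\eta/u}\to\infty$, the central limit
theorem fails for $N=k_0=2$.
\end{rmk}

\end{document}
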